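# Quickest Linear Search over Correlated Sequences: A Short Proof by Coupling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Data sequences are examined in order, each generated by one of two known distributions $F_0$ and $F_1$, and their types form a Markov chain. The goal is to find one sequence generated by $F_1$. For a homogeneous chain with transition probabilities in $(0,1)$, Heydari, Tajer, and Poor showed that a two-threshold rule is optimal under positive dependence. Under negative dependence they showed that, as the error probability vanishes, every moment of its stopping time is asymptotic to that of the optimal rule. This paper gives a short, self-contained proof. The two rules are run on the same samples and compared directly, so that the growth rate of neither stopping time has to be found. The distributions need only be distinct, with $F_1$ absolutely continuous with respect to $F_0$, whereas the original proof uses finite Kullback–Leibler divergences. The argument also covers non-homogeneous chains whose transition probabilities are bounded away from $0$ and $1$.**

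***Index Terms*—Asymptotic optimality, correlated sequences, coupling, quickest search, sequential sampling.**

## I. INTRODUCTION

In quickest search, an observer faces many data streams and has to locate one with a given statistical behavior, such as a vacant channel in a radio spectrum. More samples make the answer more reliable but delay it. In linear search the streams are visited in a fixed order, and after each sample the observer stops, stays, or moves on.

The problem descends from sequential hypothesis testing [1] and the sequential design of experiments [2], [3]. Asymptotic optimality in this area is usually proved by computing a lower bound on the delay in terms of Kullback–Leibler (KL) divergences, and then showing that a proposed rule attains it.

One class of search problems concerns independent sequences. The study in [4] shows that a cumulative sum rule is optimal when discarded sequences cannot be revisited. Sample complexity is analyzed in [5], and [6] shows that nothing is gained by allowing revisits. In another class, the scanning problems, exactly one of finitely many sequences is of interest; see [7] for recent results.

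Markov-correlated sequences are studied by Heydari, Tajer, and Poor [8], whose paper is the closest earlier work. Its central result is that a two-threshold rule is optimal under positive dependence [8, Ths. 1 and 2] and asymptotically optimal in every moment under negative dependence [8, Th. 4]. The second assertion is the difficult one, and the only earlier proof we know is that of [8, App. E]. That proof splits the stopping time among the visited sequences. It bounds the number of these sequences and the moments of the time spent on each discarded one. It then treats the last sequence through Wald's identity and known moment asymptotics for sequential likelihood ratio tests.

We replace these steps with a direct comparison. The two-threshold rule always samples whichever of the current and next sequences is more likely to be generated by $F_1$. Hence the square root of its posterior error contracts in expectation, and it soon samples only from $F_1$. From then on its log-odds rise at least as fast as a random walk which, up to an almost surely finite shift, bounds the log-odds of any competitor that stops correctly. A fixed number of extra samples therefore lets it catch up with the optimal rule, with high probability. Bayes optimality gives the reverse comparison in the mean, and the two comparisons yield all moments at once.

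Several ingredients are borrowed. The dynamic programming part (Lemmas 1 and 2, Theorems 1 and 2) is a condensed form of the arguments in [4] and [8]. Square roots of likelihood ratios are used as in [9]. That an adaptive rule soon selects only the right experiment is an idea from [2]. The bound of order $c$ on the posterior error at Bayes stopping is the analog of one in [10], and the block argument for geometric tails goes back to [11]. Drawing samples in advance is standard in bandit theory [12]. Everything we need from these sources is proved below. The contribution is the comparison in Lemma 4 and the resulting proof of Theorem 3.

## II. PROBLEM FORMULATION

### A. Data Model

Sequence $i\in\{1,2,\dots\}$ has a hidden label $T_i\in\{0,1\}$. Given the labels, all samples are independent, and those of sequence $i$ have distribution $F_{T_i}$ with density $f_{T_i}$. The labels form a Markov chain with
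$$
\mathbb P(T_1=1)=\epsilon,\qquad \mathbb P(T_{i+1}=1\mid T_i=j)=\epsilon_j,
$$
where $\epsilon,\epsilon_0,\epsilon_1\in(0,1)$. Fix $\delta>0$ such that these three numbers lie in $[\delta,1-\delta]$.

Throughout the paper we assume that
$$
F_0\ne F_1\qquad\text{and}\qquad F_1\ll F_0. \tag{1}
$$
The second condition says that the log-likelihood ratio $L=\log(f_1/f_0)$ is almost surely finite under $F_1$. It is implicit in [8, App. E], which uses the stronger condition $D_{\rm KL}(f_1\|f_0)<\infty$. We impose no moment condition on $L$.

### B. Sampling Model

At time $t\ge1$ a procedure takes a sample $Y_t$ from sequence $s_t$, starting with $s_1=1$. On the basis of the history $\mathcal F_t=\sigma(Y_1,s_1,\dots,Y_t,s_t)$, it then takes one of three actions:

- *Detection:* stop and declare sequence $s_t$.
- *Observation:* set $s_{t+1}=s_t$.
- *Exploration:* set $s_{t+1}=s_t+1$.

Its stopping time $\tau$ must be almost surely finite. Define
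$$
p_t=\mathbb P(T_{s_t}=1\mid\mathcal F_{t-1}),\qquad
\pi_t=\mathbb P(T_{s_t}=1\mid\mathcal F_t),\qquad
\bar\pi=\epsilon_0+(\epsilon_1-\epsilon_0)\pi .
$$
Then $p_1=\epsilon$, and $p_{t+1}=\pi_t$ after observation. By the Markov property, $p_{t+1}=\bar\pi_t$ after exploration. In particular, every sequence is entered with a prior in $[\delta,1-\delta]$.

Write $f_p=pf_1+(1-p)f_0$ and $\ell(p)=\log\frac{p}{1-p}\in[-\infty,\infty]$. Given $\mathcal F_{t-1}$, the sample $Y_t$ has density $f_{p_t}$, and Bayes' rule gives
$$
\pi_t=\frac{p_tf_1(Y_t)}{f_{p_t}(Y_t)},\qquad \ell(\pi_t)=\ell(p_t)+L(Y_t). \tag{2}
$$

### C. Performance Criterion

The error probability of a procedure is
$$
R=\mathbb P(T_{s_\tau}=0)=\mathbb E\{1-\pi_\tau\}.
$$
Given a cost $c>0$ per sample, a procedure is *optimal* if it minimizes $R+c\,\mathbb E\{\tau\}$. In all limits below, the data model is fixed.

## III. HOMOGENEOUS CORRELATION

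### A. Finite-Horizon Search

For a function $g$ on $[0,1]$, let
$$
Qg(p)=\int g\!\left(\frac{pf_1(y)}{f_p(y)}\right)f_p(y)\,dy
$$
be its expected value at the posterior obtained from prior $p$ and one sample. The costs-to-go with at most $n$ further samples are defined by $G_0(\pi)=1-\pi$ and
$$
G_{n+1}(\pi)=\min\{1-\pi,\ c+QG_n(\pi),\ c+QG_n(\bar\pi)\}. \tag{3}
$$

**Lemma 1:** *If $g:[0,1]\to[0,1]$ is continuous and concave, then so is $Qg$. If in addition $g$ is nonincreasing, then so is $Qg$.*

*Proof:* See Appendix A. ∎

By induction, every $G_n$ is continuous and concave. If $\epsilon_1\ge\epsilon_0$, then $\bar\pi$ is nondecreasing in $\pi$, and the same induction shows that every $G_n$ is nonincreasing.

### B. Infinite-Horizon Search

Since $G_1\le G_0$ and $Q$ preserves order, $G_n$ decreases to a concave function $G\ge0$. This limit is upper semicontinuous, and a finite concave function on $[0,1]$ is lower semicontinuous, so $G$ is continuous. Set $J=QG$. Dominated convergence in (3) gives
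$$
G(\pi)=\min\{1-\pi,\ c+J(\pi),\ c+J(\bar\pi)\}. \tag{4}
$$
The three terms correspond to detection, observation, and exploration.

**Lemma 2:** *For every procedure, started from any value of the posterior,*
$$
\mathbb E\{1-\pi_\tau+c(\tau-t)\mid\mathcal F_t\}\ge G(\pi_t)\qquad\text{on }\{\tau\ge t\}. \tag{5}
$$
*A procedure is optimal if and only if, almost surely, each of its actions attains the minimum in (4). In that case (5) is an equality and $c(\mathbb E\{\tau\}-1)\le1$.*

*Proof:* See Appendix B. ∎

#### 1) Stopping Time

**Theorem 1 (Stopping Time):** *Detection attains the minimum in (4) exactly on an interval $[\pi_U^*,1]$, and $1-\pi_U^*\ge\min\{c,1\}$. If $\pi_U^*>0$, it is the unique solution of*
$$
\pi=1-c-\min\{J(\pi),J(\bar\pi)\}.
$$
*Every optimal procedure has $\pi_\tau\ge\pi_U^*$ almost surely. One optimal procedure stops as soon as $\pi_t\ge\pi_U^*$, and until then explores exactly when $J(\bar\pi_t)<J(\pi_t)$.*

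*Proof:* The function $c+\min\{J(\pi),J(\bar\pi)\}-(1-\pi)$ is continuous and concave, and it is positive for $\pi>1-c$. Hence it is nonnegative exactly on a closed interval ending at $1$. It can vanish only at the left endpoint of that interval, and it does so if that endpoint is positive. The rest follows from Lemma 2. ∎

#### 2) Switching Rule

Define
$$
\pi_L^*=\frac{\epsilon_0}{1-\epsilon_1+\epsilon_0}.
$$
The procedure $S(\pi_L^*,\pi_U^*)$ of [8] stops as soon as $\pi_t\ge\pi_U^*$, and until then explores exactly when $\pi_t<\pi_L^*$. Since $\bar\pi-\pi=(1-\epsilon_1+\epsilon_0)(\pi_L^*-\pi)$, its switching rule is greedy:
$$
p_{t+1}=\gamma(\pi_t),\qquad\text{where }\ \gamma(\pi)=\max\{\pi,\bar\pi\}\ge\delta. \tag{6}
$$

*Case 1 (Positive Dependence):* Here the greedy choice is exactly optimal.

**Theorem 2 (Switching Rule):** *If $\epsilon_1\ge\epsilon_0$, then $S(\pi_L^*,\pi_U^*)$ is optimal for every $c>0$.*

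*Proof:* The function $G$ is nonincreasing, and by Lemma 1 so is $J$. Thus $\min\{J(\pi),J(\bar\pi)\}=J(\gamma(\pi))$, and Lemma 2 applies. ∎

*Case 2 (Negative Dependence):* The monotonicity argument is no longer available. The argument that replaces it works for either sign of $\epsilon_1-\epsilon_0$.

For $p\in[\delta,1]$, the *greedy run from $p$* is the search that has prior $p$ on its first sequence, switches according to (6), and never stops. Denote its posteriors by $\hat\pi_t$. The run does not depend on $c$, and after any time $t$ it continues as a greedy run from $\gamma(\hat\pi_t)$. Set
$$
\rho=\int\sqrt{f_0f_\delta}\,dy,\qquad K=\frac{3}{1-\rho}.
$$
Since $F_0\ne F_1$, the Cauchy–Schwarz inequality gives $\rho<1$.

**Lemma 3 (Contraction):** *For all $p\in[\delta,1]$ and $t\ge1$,*
$$
\mathbb E\{\sqrt{1-\hat\pi_t}\}\le\rho^t\sqrt{1-p}. \tag{7}
$$
*Consequently, $1-\pi_U^*\le Kc$.*

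*Proof:* See Appendix C. ∎

Next, we place an arbitrary procedure and a greedy run on one probability space. Give each its own chain of labels, and draw $U_1,U_2,\ldots\sim F_1$ and $V_1,V_2,\ldots\sim F_0$. The two chains and all these samples are mutually independent. At time $t$, each search receives $U_t$ if its current sequence has label $1$, and $V_t$ otherwise. The pair $(U_t,V_t)$ is independent of the labels and of the past, so each search has the correct law.

**Lemma 4 (Comparison):** *Under this coupling the following hold.*

1. *For all $\eta>0$ and $b\ge0$ there is an integer $k$ such that, for every procedure and every $p\in[\delta,1]$,*
$$
\mathbb P\big(\ell(\hat\pi_{\tau+k})<\ell(\pi_\tau)+b\big)\le R+\eta .
$$
2. *Along any sequence of procedures with $R\to0$, we have $\mathbb E\{\tau\}\to\infty$.*

*Proof:* See Appendix D. ∎

These two lemmas yield the main theorem.

**Theorem 3 (Asymptotic Optimality):** *Assume (1) and let $\epsilon,\epsilon_0,\epsilon_1\in(0,1)$. For each $c>0$, let $\tau$ and $R$ be the stopping time and error probability of any optimal procedure, and let $\hat\tau$ be the stopping time of $S(\pi_L^*,\pi_U^*)$. Then*
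$$
\lim_{R\to0}\frac{\mathbb E\{\hat\tau^m\}}{\mathbb E\{\tau^m\}}=1\qquad\text{for every }m\in\mathbb N .
$$
*Both procedures have error probability at most $Kc$, and $R\to0$ if and only if $c\to0$.*

*Proof:* See Appendix E. ∎

This contains [8, Th. 4]. The number of intersections of the observation and exploration costs plays no role, and neither does the way in which the optimal procedure breaks ties.

## IV. NON-HOMOGENEOUS CORRELATION

Now let $\mathbb P(T_{i+1}=1\mid T_i=j)=\epsilon_j^i$ depend on $i$. The map $\pi\mapsto\bar\pi$ and the functions in (3) acquire the index $i$, and the exploration term uses the function with index $i+1$. The proofs of concavity, continuity, Lemma 2, and Theorem 1 apply with the state $(s_t,\pi_t)$, and they give stopping thresholds $\pi_{U,i}^*$. The greedy switching thresholds are $\pi_{L,i}^*=\epsilon_0^i/(1-\epsilon_1^i+\epsilon_0^i)$.

**Theorem 4:** *Assume (1), and suppose that $\epsilon$ and all $\epsilon_j^i$ lie in $[\delta,1-\delta]$ for some $\delta>0$. Then the conclusions of Theorem 3 hold for the procedure that applies $S(\pi_{L,i}^*,\pi_{U,i}^*)$ to sequence $i$.*

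*Proof:* Appendices C and D use the transition probabilities only through the bound $\bar\pi\in[\delta,1-\delta]$. Hence Lemmas 3 and 4 hold, with the same constants, for greedy runs started at any index. In particular,
$$
\min\{c,1\}\le1-\pi_{U,i}^*\le Kc\qquad\text{for all } i.
$$
If $R\to0$, then $\mathbb E\{\tau\}\to\infty$, and so $c\to0$ by Lemma 2. Once $c\le1/(2K)$, every $\ell(\pi_{U,i}^*)$ lies between $\log\frac1{2Kc}$ and $\log\frac1c$. Lemma 4 with $b=\log(2K)$ then gives inequality (12) of Appendix E, uniformly in the starting index, for the first time at which the greedy run reaches the threshold of its current sequence. The rest of Appendix E is unchanged. ∎

The uniform bound on $\epsilon_j^i$ is not part of the statement of [8, Th. 6], and we make no claim without it.

## V. CONCLUSION

The asymptotic optimality of two-threshold search follows from a contraction inequality and a coupling. Given a fixed number of extra samples, greedy switching becomes as confident as any reliable competitor, with high probability. This permits all moments of the two stopping times to be compared without evaluating any of them.

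## APPENDIX A
## PROOF OF LEMMA 1

Let $\tilde g(u,v)=(u+v)\,g\big(u/(u+v)\big)$, with $\tilde g(0,0)=0$. This function is continuous on $[0,\infty)^2$. It is positively homogeneous, and superadditive because $g$ is concave, so it is concave. Therefore
$$
Qg(p)=\int\tilde g\big(pf_1,(1-p)f_0\big)\,dy
$$
is concave in $p$. It is continuous because the integrand is dominated by $f_0+f_1$.

The posterior has mean $p$. If $g$ is nonincreasing, Jensen's inequality therefore gives $Qg(p)\le g(p)\le g(0)=Qg(0)$. A concave function on $[0,1]$ that is maximal at $0$ is nonincreasing. ∎

## APPENDIX B
## PROOF OF LEMMA 2

For $u\le\tau$, let $d_u\ge0$ be the amount by which the term of (4) selected at time $u$ exceeds $G(\pi_u)$. Thus $d_u=c+\mathbb E\{G(\pi_{u+1})\mid\mathcal F_u\}-G(\pi_u)$ for $u<\tau$, and $d_\tau=1-\pi_\tau-G(\pi_\tau)$. For $n\ge t$, telescoping gives, on $\{\tau\ge t\}$,
$$
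\mathbb E\{G(\pi_{\tau\wedge n})+c(\tau\wedge n-t)\mid\mathcal F_t\}
=G(\pi_t)+\mathbb E\Big\{\sum_{t\le u<\tau\wedge n}d_u\ \Big|\ \mathcal F_t\Big\}. \tag{8}
$$
For a rule that always selects a minimizing term, (8) yields $c(\mathbb E\{\tau\wedge n\}-1)\le1$ for all $n$. Such a rule therefore stops almost surely, with $c(\mathbb E\{\tau\}-1)\le1$.

For any procedure, let $n\to\infty$ in (8) and add $\mathbb E\{d_\tau\mid\mathcal F_t\}$. This shows that the left side of (5) equals
$$
G(\pi_t)+\mathbb E\Big\{\sum_{t\le u\le\tau}d_u\ \Big|\ \mathcal F_t\Big\},
$$
which proves (5). Taking $t=1$, the total cost is $c+J(\epsilon)+\mathbb E\{\sum_{u\le\tau}d_u\}$. It is minimal exactly when all $d_u$ vanish almost surely. ∎

## APPENDIX C
## PROOF OF LEMMA 3

The function $h(p)=\int\sqrt{f_0f_p}\,dy$ is concave and satisfies $h\le1=h(0)$. Hence it is nonincreasing, and $h(p)\le\rho$ for $p\ge\delta$. By (2), a sample taken with prior $p_t\ge\delta$ gives
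$$
\mathbb E\{\sqrt{1-\pi_t}\mid\mathcal F_{t-1}\}
=\int\sqrt{(1-p_t)f_0f_{p_t}}\,dy
\le\rho\sqrt{1-p_t}.
$$
In a greedy run every prior is at least $\delta$ and at least the preceding posterior. So (7) follows by induction.

Let $a=1-\pi_U^*>0$. From the state $\pi_U^*$, continue with the greedy run from $\gamma(\pi_U^*)\ge1-a$, and stop at the first time $\sigma\ge1$ with $1-\hat\pi_\sigma\le a/4$. By (7) and Markov's inequality, $\mathbb P(\sigma>t)\le2\rho^t$. Theorem 1 and (5) now give
$$
a=G(\pi_U^*)\le\frac a4+c\,\mathbb E\{\sigma\}\le\frac a4+\frac{2c}{1-\rho},
$$
so $a\le Kc$. ∎

## APPENDIX D
## PROOF OF LEMMA 4

Let $\beta=\ell(1-\delta)=-\ell(\delta)$ and $W_t=\sum_{u=1}^tL(U_u)$, with $W_0=0$. By (1), each $W_t$ is almost surely finite. Moreover, $\mathbb E\{e^{-W_t/2}\}=h(1)^t\le\rho^t$ is summable. Hence $W_t\to\infty$ almost surely, and $W_*=\inf_{t\ge0}W_t$ is finite.

*The arbitrary procedure.* Suppose that it samples its last sequence at times $\theta+1,\dots,\tau$. Outside an event of probability $R$ this sequence has label $1$, and then (2) gives
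$$
\ell(\pi_\tau)=\ell(p_{\theta+1})+W_\tau-W_\theta\le\beta+W_\tau-W_*. \tag{9}
$$

*The greedy run.* At time $t$ it samples a sequence with label $0$ with probability $\mathbb E\{1-\hat\pi_t\}$, which is at most $\rho^t$ by (7). Outside an event of probability at most $\rho^j/(1-\rho)$, it therefore receives $U_t$ at all times $t>j$. Its prior at time $j+1$ is at least $\delta$, and switching never lowers its log-odds. Hence, outside that event,
$$
\ell(\hat\pi_t)\ge-\beta+W_t-W_j\qquad\text{for all }t>j. \tag{10}
$$

*Part 1.* For $k\ge j$, inequalities (9) and (10) imply
$$
\ell(\hat\pi_{\tau+k})-\ell(\pi_\tau)\ge(W_{\tau+k}-W_\tau)-(2\beta+W_j-W_*).
$$
The event $\{\tau=t\}$ is independent of $(U_u)_{u>t}$, so $W_{\tau+k}-W_\tau$ has the law of $W_k$. For every $x$, the probability in Part 1 is therefore at most
$$
R+\frac{\rho^j}{1-\rho}+\mathbb P(2\beta+W_j-W_*>x)+\mathbb P(W_k<x+b). \tag{11}
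$$
Choose $j$, then $x$, and then $k\ge j$, so that each of the last three terms is at most $\eta/3$. These choices involve neither the procedure nor $p$.

*Part 2.* Markov's inequality applied to $1-\pi_\tau$ gives $\mathbb P(\ell(\pi_\tau)\le x)\le(1+e^x)R$. Together with (9), this yields
$$
\mathbb P(\tau\le n)\le(2+e^x)R+\mathbb P\Big(\beta+\max_{t\le n}W_t-W_*>x\Big).
$$
Let $R\to0$ and then $x\to\infty$. We obtain $\mathbb P(\tau\le n)\to0$ for every $n$, and so $\mathbb E\{\tau\}\to\infty$. ∎

## APPENDIX E
## PROOF OF THEOREM 3

Write $M=\mathbb E\{\tau\}$. Both procedures stop with posterior at least $\pi_U^*$, so by Lemma 3 their error probabilities are at most $Kc$. Thus $c\to0$ implies $R\to0$. Conversely, if $R\to0$, then $M\to\infty$ by Lemma 4, and $c\le1/(M-1)\to0$ by Lemma 2. From now on we work along any sequence with $R\to0$.

Let $\hat\tau_p$ be the first time $t\ge1$ at which the greedy run from $p$ has $\hat\pi_t\ge\pi_U^*$. We may take $\hat\tau=\hat\tau_\epsilon$. Since $\pi_\tau\ge\pi_U^*$, Lemma 4 with $b=0$ gives, for each $\eta>0$, an integer $k_\eta$ independent of $c$ such that
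$$
\mathbb P(\hat\tau_p>\tau+k_\eta)\le R+\eta\qquad\text{for all }p\in[\delta,1]. \tag{12}
$$

*Step 1: Both stopping times have geometric tails on the scale $M$.* Eventually $R\le1/8$ and $M\ge k_{1/8}$. With $N=\lceil5M\rceil$, (12) then gives
$$
\mathbb P(\hat\tau_p>N)\le\mathbb P(\tau>4M)+\tfrac14\le\tfrac12 .
$$
This holds for every $p\in[\delta,1]$, so it applies to successive blocks of $N$ samples. Hence $\mathbb P(\hat\tau_p>rN)\le2^{-r}$ for all integers $r\ge0$, and $\mathbb E\{\hat\tau_p\}\le2N$.

Applying (5) to this greedy continuation gives $G(\pi)\le c(K+2N)$ for every $\pi$. For the optimal procedure (5) is an equality, so $\mathbb E\{\tau-t\mid\mathcal F_t\}\le K+2N$ on $\{\tau>t\}$. Markov's inequality on successive blocks of length $N'=\lceil2K+4N\rceil$ then gives $\mathbb P(\tau>1+rN')\le2^{-r}$.

Since $N$ and $N'$ are $O(M)$, every absolute moment of
$$
\Delta=\frac{\hat\tau-\tau}{M}
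$$
stays bounded as $R\to0$.

*Step 2: Their difference is negligible.* By (12) and $M\to\infty$, the positive part $\Delta^+$ tends to $0$ in probability. By Step 1, $\mathbb E\{\Delta^+\}\to0$. On the other hand, optimality gives $cM\le Kc+c\,\mathbb E\{\hat\tau\}$, that is, $\mathbb E\{\Delta\}\ge-K/M$. Therefore
$$
\mathbb E\{|\Delta|\}=2\,\mathbb E\{\Delta^+\}-\mathbb E\{\Delta\}\le2\,\mathbb E\{\Delta^+\}+\frac KM\to0 .
$$
By the Cauchy–Schwarz inequality and Step 1,
$$
\mathbb E\{|\Delta|^m\}\le\big(\mathbb E\{|\Delta|\}\,\mathbb E\{|\Delta|^{2m-1}\}\big)^{1/2}\to0 .
$$
Finally, let $\|\cdot\|_m$ denote the $L^m$ norm. Since $\|\tau\|_m\ge M$, Minkowski's inequality gives
$$
\left|\frac{\|\hat\tau\|_m}{\|\tau\|_m}-1\right|\le\frac{\|\hat\tau-\tau\|_m}{M}=\|\Delta\|_m\to0,
$$
which proves the theorem. ∎
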